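# Three Groups on a Line: Exact Clustering by Synchronization Is P-Hard in One Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

EGG-SynC computes clusterings by synchronization on a GPU. It parallelizes the work within an iteration, but executes the iterations one after another. It is natural to hope that iterations can be skipped when the data has low dimension and is already concentrated in a few grid cells.

We show that this hope fails in the worst case, unless P = NC. For every fixed rational radius $0<\varepsilon\le1$, exact clustering by synchronization is P-hard on the real line. This holds for just three tight groups of points, namely two large groups and a small bridge between them. The bridge evaluates an arbitrary NOR circuit at a rate of four iterations per gate. With one more large group and one more point, it is P-hard to distinguish two clusters from three, or to find the clustering up to any fixed fraction $\gamma<1/6$ of the points. The same proof shows that predicting the final clusters of the one-dimensional Hegselmann–Krause model is P-complete.

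## 1 INTRODUCTION

Clustering by synchronization (SynC) [2] repeatedly moves every point toward the points within distance $\varepsilon$ of it. The original algorithm stops once an order parameter exceeds a threshold $\lambda$. Jørgensen and Assent [11] observed that this can be too early, because a small group between two large groups hardly affects the order parameter but may still change the clustering. They therefore defined the clusters by the eventual neighborhoods, and designed the GPU algorithm EGG-SynC for this exact problem.

EGG-SynC is two to three orders of magnitude faster than its predecessors. The gain comes from cheaper iterations, in particular from summarizing grid cells by sums of sines and cosines. The number $T$ of iterations can go up. On one dataset in [11] it rises from 7 to 343, which the authors attribute to such bridging groups. This raises the question of whether a parallel algorithm can resolve a bridge without following it through all $T$ iterations.

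A single bridge on the line looks like the easiest case. There is no room to lay out wires and gates, since the whole dataset spans about $2\varepsilon$ and all points of the bridge are neighbors of each other. We show that this case already contains all of polynomial-time computation.

**Our contributions.** For every fixed rational $0<\varepsilon\le1$, we prove:

- It is P-hard to decide which of two large groups on the line a bridge will join (Theorem 4.7). The instances have distinct points with $O(\log n)$-bit coordinates.
- It is P-hard to decide whether a dataset on the line has two clusters or three. Unless P = NC, no polylogarithmic-time algorithm with polynomially many processors achieves a fixed error fraction below $1/6$ (Theorem 5.2, Corollary 5.3).
- Parallel time $T^{1-\delta}\operatorname{polylog}n$ with polynomially many processors would give a polynomial parallel speedup for evaluating all circuits (Corollary 5.3).
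- For the Hegselmann–Krause model on the line, deciding whether two points end in the same cluster is P-complete, and so is deciding whether there are at least three clusters (Corollary 5.4).

## 2 RELATED WORK

FSynC [5] accelerates SynC with a spatial index, PSynC [4] partitions the data and approximates the result, and EGG-SynC [11] combines a grid with GPU parallelism. These works give algorithms and no lower bounds.

Replacing the sine in SynC by the identity gives the Hegselmann–Krause (HK) model [10]. On the line, HK freezes within $O(n^3)$ iterations [1, 14]. Wedin and Hegarty [17] proved a quadratic lower bound, building on an example of Kurz [12]. Ye and Goel [18] recently proved the matching cubic bound. These results determine how long a simulation can take, but do not exclude finding its outcome by other means. Our results concern all algorithms. We are not aware of an earlier hardness result for either model on the line.

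Two of our ingredients have precedents in those constructions. A light point attached to a heavy group can reach points that the heavy group cannot [12, 17], and a slow drift can set off prepared events one at a time [18]. We also use the standard double-rail encoding of circuits [8]. The new ingredient stores each bit as a delay of one iteration and feeds it back through the mean of the bridge.

Hardness is known for dynamics with more freedom. Examples are influence systems with specially designed communication rules [3], opinion diffusion on a given network [6], the $k$-means method in unbounded dimension [16], and planar lattice gases [15]. Our treatment of polynomial speedups follows the viewpoint of Condon [7] and of Moore and Nordahl [15]. For background on P-completeness, see [9].

## 3 CLUSTERING BY SYNCHRONIZATION

Fix a rational $0<\varepsilon\le1$. A dataset $D$ is a list of $n$ real numbers. Two points are *neighbors* if their distance is at most $\varepsilon$, and each point is its own neighbor. Writing $N^t(p)$ for the neighbors of $p$ at iteration $t$, the update is

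$$p^{t+1}=p^t+\frac1{|N^t(p)|}\sum_{q\in N^t(p)}f(q^t-p^t). \tag{1}$$

SynC has $f(z)=\sin z$ and HK has $f(z)=z$. We treat both together. On $[-1,1]$, both functions are odd and satisfy $1/2\le f'\le1$ and $|f(z)-z|\le|z|^3/6$.

**Definition 3.1 (Cluster [11]).** A nonempty set $C\subseteq D$ is a *cluster* if, from some iteration on, $N^t(p)=C$ for every $p\in C$.

A set $C$ is *isolated* if every other point is more than $\varepsilon$ away from the interval spanned by $C$. The dataset is *settled* if it splits into isolated sets of diameter at most $\varepsilon$.

**Lemma 3.2 (Isolation).** *An isolated set stays isolated, and the interval it spans never grows. If its diameter is at most $\varepsilon$, it is a cluster.*

*Proof.* For neighbors $p,q$ we have $f(q-p)=c(q-p)$ with $c\in[1/2,1]$. Hence $p^{t+1}$ is a convex combination of the neighbors of $p$, each with weight at least $1/(2|N^t(p)|)$. The points left of $C$, the points of $C$, and the points right of $C$ therefore stay within their three respective intervals. □

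Hardness is under logspace reductions, and inputs list every point explicitly. Parallel algorithms are PRAM algorithms with logarithmic word size. Constants in asymptotic notation may depend on $\varepsilon$. We write $[P]$ for the truth value, 0 or 1, of a statement $P$.

## 4 A BRIDGE THAT COMPUTES

Our dataset has a left group, a bridge, and a right group. Each outer group consists of a heavy *anchor* and light *hooks*. The anchors are just too far away to reach the bridge, but the hooks reach parts of it.

Most hooks keep the bridge stretched, so that it moves like a rigid ruler with marks on it. The ruler drifts slowly to the right. When it passes a threshold, a waiting hook catches a mark. This pulls the hook closer, so that it catches the next mark, and so on. Each caught mark speeds up the drift. A hook that starts one iteration early thus gives the ruler a growing lead, which we program through the weights of the marks.

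We first rewrite circuits to use a single register of this kind. We then build the ruler in an idealized system, and finally show that Equation 1 follows it.

### 4.1 Circuits with one register

A *NOR circuit* has gates $1,\dots,L$. Gate $g$ has a possibly empty input set $I_g\subseteq\{1,\dots,g-1\}$, and has value 1 exactly when all its inputs have value 0. The output is the value of gate $L$. Constants, AND, OR and NOT each take a constant number of such gates, so computing the output is P-complete [13]. By adding unused gates, we may assume that $L$ exceeds any given constant.

**Definition 4.1 (Cumulative program).** A *cumulative program* of length $m$ consists of integers $H_r$ for $1\le r\le m$ and $K_{r,s}$ for $1\le s<r\le m$, such that

$$1\le K_{s+1,s}<K_{s+2,s}<\dots<K_{m,s},\qquad 0\le H_r\le3m^2,\qquad\sum_{s<r}K_{r,s}\le3m^2 .$$

It computes the bits $b_r=\big[\sum_{s<r}K_{r,s}b_s\ge H_r\big]$ and outputs $b_m$.

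The contribution of a bit can only grow, so nothing is ever erased. This does not limit what can be computed.

**Lemma 4.2 (One register suffices).** *A NOR circuit with $L\ge2$ gates can be converted in logspace into a cumulative program of length $m=2L-1$ with the same output. See Appendix A for proof.*

### 4.2 Ruler systems

**Definition 4.3 (Ruler system).** A *ruler system* has *marks* $1,\dots,k$ with integer weights $w_j\ge4$ and positions $y_j^t$. Put

$$F_j=w_1+\dots+w_j,\qquad F_0=0,\qquad W=F_k,\qquad G=W-2.$$

It also has left and right *hooks* $h$, each with a *pull* $a_h>0$ and a *reach* $\rho_h^t$. At time $t$, a left hook *holds* mark $j$ if $y_j^t\le\rho_h^t$, and a right hook holds it if $y_j^t\ge\rho_h^t$.

Let $\omega_h^t$ be the total weight held by $h$. The *net pull* $\phi_j^t$ is the total pull of the right hooks holding $j$, minus that of the left hooks holding $j$. The update is

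$$y_j^{t+1}=\frac1W\sum_iw_iy_i^t+\phi_j^t,\qquad
\rho_h^{t+1}=\begin{cases}\omega_h^t&\text{for a left hook,}\\ G-\omega_h^t&\text{for a right hook.}\end{cases} \tag{2}$$

A left hook is *at cut $c$* if it holds exactly the marks $1,\dots,c$. Its next reach is then $F_c$. A right hook is at cut $c$ if it holds exactly $c+1,\dots,k$. Its next reach is then $F_c-2$.

We now build a ruler system from a cumulative program of length $m$.

#### 4.2.1 Marks

From left to right, the marks are:

1. the *left exit*;
2. the *brake track*, consisting of *brake marks* numbered $0,\dots,2m-1$, followed by a *post*;
3. for $s=1,\dots,m-1$, *track $s$*, consisting of marks $(s,2(m-s)-2),\dots,(s,1),(s,0)$ in this order, followed by a post;
4. the *right exit*, also written $(m,0)$.

The marks $(s,0)$ for $1\le s\le m$ are called *triggers*. On track $s$, the weights are

$$w_{s,0}=8K_{s+1,s},\qquad w_{s,2i-1}=w_{s,2i}=4(K_{s+i+1,s}-K_{s+i,s})\quad(1\le i<m-s).$$

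They are chosen so that

$$\sum_{i=0}^{2(r-s)-2}w_{s,i}=8K_{r,s}\qquad(s<r\le m). \tag{3}$$

Let $S\le24m^2$ be the total weight of tracks $1,\dots,m-1$, and put

$$v=40m^2,\qquad X=(2m+3)(v+S).$$

The last brake mark has weight $4X$. The other brake marks, the posts and the exits have weight 4. Thus $W\ge4X$ and $W=\Theta(m^3)$. Put $\eta=1/(12W)$.

#### 4.2.2 Positions

For $\xi\in\{0,1\}^{m-1}$, define the *catch time* of mark $j$ by

$$\sigma_j(\xi)=\begin{cases}i&\text{for brake mark }i,\\ 2s+1-\xi_s+i&\text{for mark }(s,i)\text{ with }s<m,\\ \infty&\text{for posts and exits.}\end{cases}$$

Let $e_j=-1$ for brake marks and $e_j=1$ otherwise. Define the *drift* and the *thresholds* by

$$x_\xi(t)=vt+\sum_je_jw_j\max\{0,\,t-1-\sigma_j(\xi)\},\qquad\theta_r=x_{\mathbf 0}(2r)+8H_r-4. \tag{4}$$

The thresholds use only $\xi=\mathbf0$, so computing them does not require running the program. Table 1 gives the initial positions $y_j^0=\beta_j$. Let $\bar\beta=\sum_jw_j\beta_j/W$.

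| Kind of mark $j$ | Nominal position $\alpha_j$ | Initial position $\beta_j$ |
|---|---|---|
| left exit | $0$ | $6X\eta$ |
| brake mark | $F_{j-1}-1$ | $\alpha_j$ |
| post | $F_{j-1}+1=F_j-3$ | $\alpha_j$ |
| $(s,i)$ with $i\ge1$ | $F_j-1$ | $\alpha_j$ |
| trigger $(s,0)$ | $F_j-2$ | $\alpha_j-\eta\theta_s$ |

*Table 1: Positions of the marks.*

#### 4.2.3 Hooks

Every hook has a starting cut $c$. We regard it as being at that cut at time $-1$, and give it the corresponding initial reach $F_c$ or $F_c-2$. There are three kinds of hooks.

- **Runners** have pull $\eta W$. The brake track has a left runner starting at cut 1. Each track $s$ has a right runner starting at the cut just right of $(s,0)$.
- There is one **spacer** at each cut $1\le c<k$. It is a right hook if mark $c+1$ is a brake mark, and a left hook otherwise. Its pull is $\beta_{c+1}-\beta_c$, reduced by $\eta W$ if a runner starts at $c$.
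- The **balancer** holds all marks. It is a right hook at cut 0, a left hook at cut $k$, or absent. We choose its side and pull so that $\phi_1^{-1}=\beta_1-\bar\beta+\eta v$.

From mark $c$ to mark $c+1$, the net pull increases by the total pull of the hooks at cut $c$. Hence the net pulls at time $-1$ are

$$\phi_j^{-1}=\beta_j-\bar\beta+\eta v\qquad\text{for all }j. \tag{5}$$

Call a mark *inside* if its position lies in $[\eta,G-\eta]$. Define the *exit time* $\tau$ as $2m$ if $b_m=1$, and as $2m+2$ if $b_m=0$.

**Lemma 4.4 (The ruler computes).** *All pulls are positive integer multiples of $\eta/W$, and their sum is at most $3W$. For $0\le t\le2m+3$, all positions and reaches lie in $[-2,W]$, and $|y_j^t-\rho_h^t|\ge\eta$ for all $j,h$. All marks are inside for $0\le t<\tau$. Furthermore:*

1. *If $b_m=1$, then $y_k^\tau\ge G+\eta$, the other marks are inside at time $\tau$, and $y_j^{\tau+1}\ge\eta$ for all $j$.*
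2. *If $b_m=0$, then $y_1^\tau\le-\eta$, the other marks are inside at time $\tau$, and $y_j^{\tau+1}\le G-\eta$ for all $j$.*

*See Appendix B for proof.*

The *leaving exit* is the exit that is not inside at time $\tau$.

### 4.3 From the ruler to a dataset

Put $B=1/\eta=12W$, $M=W^4$ and $u=f(\varepsilon)/M$. A point of the left group, the bridge or the right group has *local coordinate* $z$ if its location is

$$-\varepsilon+uz,\qquad uz,\qquad\text{or}\qquad\varepsilon+uz,$$

respectively. Table 2 defines the dataset. All point counts are integers by Lemma 4.4.

| Object | Group | Number of points | Ideal local coordinate at time $t$ |
|---|---|---|---|
| left anchor $A_-$ | left | $BM^2$ | $0$ |
| left hook $h$ | left | $BWa_h$ | $\rho_h^t$ |
| mark $j$ | bridge | $BMw_j$ | $y_j^t$ |
| right hook $h$ | right | $BWa_h$ | $\rho_h^t$ |
| right anchor $A_+$ | right | $BM^2$ | $G$ |

*Table 2: The dataset.*

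The *error* of a point is the distance between its actual and ideal local coordinates. We allow any initial placement with all errors at most $\eta/4$. The dataset has $n=\Theta(W^9)$ points. The bridge has $\Theta(n^{2/3})$ points, and each group has width $O(n^{-1/3})$.

The next two lemmas hold when $m$ is sufficiently large in terms of $\varepsilon$. The first says that the dataset follows the ruler until an exit touches an anchor. The second says that the whole bridge then follows that exit.

**Lemma 4.5 (Tracking).** *Under Equation 1, all errors are at most $\eta/3$ for $0\le t\le\tau$. At time $\tau+1$, this still holds for the bridge points outside the leaving exit and for the anchor opposite that exit. See Appendix C for proof.*

**Lemma 4.6 (The bridge falls).** *At time $\tau+2$ the dataset is settled, with exactly two clusters. One is the bridge together with the group on the side of the leaving exit. The other is the remaining group. See Appendix D for proof.*

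### 4.4 The full reduction

**Theorem 4.7 (Hardness on the line).** *Fix a rational $0<\varepsilon\le1$, and let $f$ be the sine or the identity. Every NOR circuit with a sufficiently large number $L$ of gates can be converted in logspace into a dataset of $n=L^{O(1)}$ distinct numbers with $O(\log n)$ bits each, such that:*

1. *The dataset consists of three groups, within $O(n^{-1/3})$ of $-\varepsilon$, $0$ and $\varepsilon$. The middle group has $O(n^{2/3})$ points.*
2. *The dataset is settled after at most $4L+2$ iterations and has two clusters.*
3. *The middle group joins the right group if the circuit outputs 1, and the left group otherwise.*

*In particular, deciding whether two given points belong to the same cluster is P-hard on the line.*

*Proof.* Apply Lemma 4.2 and then the constructions of Sections 4.2 and 4.3. Item 1 holds by construction. Items 2 and 3 follow from Lemmas 4.4 and 4.6, since $\tau+2\le2m+4=4L+2$.

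All weights, thresholds, pulls and point counts are given by a fixed number of nested sums and arithmetic operations on polynomially bounded integers. They are therefore computable in logspace. Each initial location may deviate by $u\eta/4=\Theta(n^{-5/9})$. It suffices to compute $f(\varepsilon)$ to $O(\log n)$ bits from its Taylor series. We round each ideal location to a grid of spacing $\Theta(n^{-1})$, and make the points distinct by adding index-dependent offsets on a grid of spacing $\Theta(n^{-3})$. □

For $\varepsilon<1/2$, a translation puts these datasets in $[0,1]$. This includes the default radius $\varepsilon=0.05$ of [11].

## 5 CONSEQUENCES

### 5.1 The number of clusters

In Theorem 4.7, only the membership of the small bridge is in doubt. We now let the bridge decide whether two large groups merge. We use the situation of [11, Figure 1], in which a small link drags two groups together.

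**Lemma 5.1 (One point suffices as a link).** *Let $C=C_1\cup\{p^*\}\cup C_2$ be isolated, with $|C_1|=|C_2|\ge100$. Suppose that the points of $C_1$, the point $p^*$, and the points of $C_2$ are within $\delta$ of $z-d$, $z$ and $z+d$, respectively, where $3\varepsilon/4\le d\le\varepsilon-2\delta$. Then $C$ is a cluster. See Appendix E for proof.*

Extend the dataset by a single point $p^*$ at $2\varepsilon+u(G-1)$ and a group $A'$ at $3\varepsilon+u(G-2)$. The group $A'$ has as many points as the right group. The new locations may again deviate by $u\eta/4$. If the bridge falls to the right, it moves $A_+$ far enough to the left to break the link. Otherwise the link survives.

**Theorem 5.2 (Two clusters or three).** *Under the assumptions of Theorem 4.7, the extended dataset is computable in logspace, and each of $A_-$, $A_+$, $A'$ has $n/3-o(n)$ points. If the circuit outputs 1, there are exactly three clusters, and they separate these three sets. Otherwise there are exactly two clusters, and one contains $A_+\cup A'$. See Appendix F for proof.*

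The extended datasets fit in $[0,1]$ when $\varepsilon<1/4$.

### 5.2 Limits on parallel algorithms

A partition has *error fraction at most $\gamma$* if it coincides with the exact clustering after deleting at most $\gamma n$ points.

**Corollary 5.3.** *Fix $\varepsilon$ and $f$ as in Theorem 4.7. Consider parallel algorithms with polynomially many processors, on datasets on the line with $O(\log n)$-bit coordinates.*

1. *If such an algorithm achieves a fixed error fraction $\gamma<1/6$ in polylogarithmic time, then P = NC.*
2. *Let $0<\delta<1$. Suppose that such an algorithm finds the exact clustering in time $T^{1-\delta}\operatorname{polylog}n$ whenever the dataset is settled after $T\ge1$ iterations. Then all NOR circuits with $L$ gates can be evaluated in time $L^{1-\delta}\operatorname{polylog}L$ with polynomially many processors.*

*Proof.* Logspace reductions run in NC. For item 1, use Theorem 5.2. Test whether some part of the output contains more than half of $A_+$ and more than half of $A'$. For large $n$, both halves exceed $\gamma n$, so such a part exists exactly when the circuit outputs 0. The test is in NC. Item 2 follows from Theorem 4.7 with $T=4L+2$. □

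We know of no circuit evaluation algorithm as in item 2.

For comparison, time linear in $T$ is achievable if arithmetic and trigonometric operations have unit cost. On the line, each neighborhood is an interval of the sorted data. The identity $\sin(q-p)=\sin q\cos p-\cos q\sin p$, used for summarization in [11], reduces an iteration to sorting, binary search and prefix sums. The same operations test whether the data is settled. This gives parallel time $O(T\log n)$. Item 2 is a barrier to lowering the exponent of $T$.

### 5.3 The Hegselmann–Krause model

**Corollary 5.4.** *For the HK model on the line, with rational inputs and any fixed positive rational radius, the following problems are P-complete: deciding whether two given points end in the same cluster, and deciding whether there are at least three final clusters.*

*Proof.* The model is invariant under scaling, so hardness follows from Theorems 4.7 and 5.2. Every HK system on the line reaches a fixed point within $O(n^3)$ iterations [1, 14]. If $Q$ is a common denominator of the input, then $Q(n!)^t$ is a common denominator after $t$ iterations. Exact simulation therefore takes polynomial time. □

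## 6 CONCLUSION

A small bridge between two groups on the line can evaluate any circuit. Unless P = NC, exact clustering by synchronization therefore has no polylogarithmic-time algorithm with polynomially many processors. This holds even in dimension one, at a fixed radius, and with a constant number of occupied grid cells.

These are worst-case results. The reduction uses $n=\Theta(L^{27})$ points, so it does not constrain speedups on typical data. For the sine update we prove hardness only, since exact comparisons of iterated sines stand in the way of a proof of membership in P. All our instances have at least two clusters, and we leave open the complexity of deciding whether a dataset on the line forms a single cluster.

## A PROOF OF LEMMA 4.2

*Proof.* Step $r$ belongs to gate $g=\lceil r/2\rceil$. Define

$$J_{2g-1}=\{2i:i\in I_g\},\quad\nu_{2g-1}=|I_g|,\qquad J_{2g}=\{2i-1:i\in I_g\},\quad\nu_{2g}=1 .$$

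For the steps $r\le m$, put

$$K_{r,s}=3r+2[s\in J_r]\ \ (s\le2g-2),\qquad K_{2g,2g-1}=1,\qquad H_r=3r(g-1)+2\nu_r .$$

For fixed $s$, the entry $K_{r,s}$ lies in $[3r,3r+2]$, except that the first entry may be 1. So the entries increase strictly with $r$. Also $\sum_sK_{r,s}\le(m-1)(3m+2)\le3m^2$ and $H_r\le3m(L-1)+2L\le3m^2$. All entries are computable in logspace.

We show by induction that $b_{2g-1}$ is the value of gate $g$ and that $b_{2g}$ is its complement. By the induction hypothesis, exactly $g-1$ of the bits $b_1,\dots,b_{2g-2}$ equal 1. Hence, for $r\in\{2g-1,2g\}$,

$$\sum_{s<r}K_{r,s}b_s-H_r=2\Big(\sum_{s\in J_r}b_s-\nu_r\Big)+[r=2g]\,b_{2g-1}.$$

The last term is 0 or 1, so $b_r=1$ exactly when $\sum_{s\in J_r}b_s\ge\nu_r$. For $r=2g-1$ this says that all inputs of $g$ are 0. For $r=2g$ it says that some input is 1. In particular, $b_m$ is the output of the circuit. □

## B PROOF OF LEMMA 4.4

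*Proof.* Write $x$ and $\sigma_j$ for the drift and catch times with $\xi=(b_1,\dots,b_{m-1})$.

**The drift.** Let $0\le t\le2m+3$. In Equation 4, the last brake mark contributes $-4X\max\{0,t-2m\}$. The other brake marks have total weight at most $8m\le v$, so they contribute at least $-X$. The positive terms sum to at most $X$. Thus

$$\big|x(t)+4X\max\{0,t-2m\}\big|\le X, \tag{6}$$

and in particular $|x(t)|\le13X$. We also have $x(0)=0$ and

$$x(t+1)-x(t)=v+\sum_je_jw_j[\sigma_j<t]. \tag{7}$$

For $0\le t<2m$, this increment is at least $v-8m\ge24m^2+8$.

Changing $\xi_s$ from 0 to 1 increases the term of mark $(s,i)$ in $x_\xi(2r)$ by $w_{s,i}$ if $i\le2(r-s)-2$. Otherwise it leaves the term unchanged. Equation 3 therefore gives

$$x(2r)-\theta_r=8\Big(\sum_{s<r}K_{r,s}b_s-H_r\Big)+4 .$$

This number is at least 4 if $b_r=1$ and at most $-4$ if $b_r=0$. Its absolute value is at most $24m^2+4$. With the bound on the increments, we obtain

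$$\begin{aligned}
x(t)&\le\theta_r-4&&\text{for }0\le t<2r+1-b_r,\\
x(t)&\ge\theta_r+4&&\text{for }t=2r+1-b_r,\text{ unless }r=m\text{ and }b_m=0.
\end{aligned} \tag{8}$$

Taking $t=0$ gives $\theta_r>0$. Also $\theta_r\le x(2r)+24m^2+4\le2X$.

**The pulls.** By Table 1 and the order of the marks, consecutive nominal positions differ by at least 3. Moreover $|\beta_j-\alpha_j|\le6X\eta\le1/8$ and $\eta W=1/12$. So every spacer has positive pull.

The runners and spacers have total pull $\beta_k-\beta_1\le W$. Their net pull on mark 1 lies in $[-W,0]$, and the required value lies in $[-W,1]$. The balancer thus has pull at most $W+1$, and all pulls sum to at most $3W$. Each $\beta_j$ is an integer multiple of $\eta$, so each pull is an integer multiple of $\eta/W$.

**The motion.** We prove the following by induction for $0\le t\le2m+3$.

- **(P$_t$)** $\;y_j^t=\beta_j+\eta x(t)+e_j\eta W[\sigma_j<t]$ for every $j$.
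- **(Q$_t$)** The spacers and the balancer are at their starting cuts. Each runner holds its starting marks and, in addition, exactly those marks $j$ of its own track with $\sigma_j\le t$.

Statements (P$_0$) and (Q$_{-1}$) hold by construction. Assume (P$_t$) and (Q$_{t-1}$). Since $W\ge4X$,

$$|y_j^t-\alpha_j|\le\eta(6X+13X+W)\le1/2. \tag{9}$$

Consider a left hook at cut $c\ge1$ at time $t-1$. Its reach is now $F_c$.

- Marks $j\le c$ have $\alpha_j\le F_c-1$.
- Marks $j\ge c+2$ have $\alpha_j\ge F_c+3$.
- Mark $c+1$, if it exists, has nominal position $F_c-1$ if it is a brake mark, and at least $F_c+1$ otherwise.

By Equation 9, the hook catches one more mark if that mark is a brake mark, and otherwise stays at its cut. All these comparisons have margin at least $1/2$.

Consider a right hook at cut $c<k$ at time $t-1$. Its reach is now $F_c-2$.

- Marks $j>c$ have $\alpha_j\ge F_c-1$.
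- Marks $j<c$ have $\alpha_j\le F_c-5$.
- Mark $c$, if it exists, has nominal position $F_c-1$ if it is some $(s,i)$ with $i\ge1$. It has nominal position at most $F_c-3$ if it is a post, a brake mark or the left exit.

So the hook catches mark $c$ in the first of these cases and stays in the others, again with margin at least $1/2$.

It remains to consider a trigger $c=(s,0)$. By (Q$_{t-1}$), the hook is then the runner of track $s$, and $t\le\sigma_c=2s+1-b_s$. By (P$_t$),

$$y_c^t-(F_c-2)=\eta\,(x(t)-\theta_s).$$

By Equation 8, the runner catches the trigger exactly when $t=\sigma_c$, and the margin is at least $4\eta$. This proves (Q$_t$), together with the claimed margins and ranges.

By (Q$_t$) and Equation 5,

$$\phi_j^t=\beta_j-\bar\beta+\eta v+e_j\eta W[\sigma_j\le t].$$

By (P$_t$), the weighted mean of the positions is $\bar\beta+\eta x(t)+\eta\sum_ie_iw_i[\sigma_i<t]$. Adding these two expressions and using Equation 7 gives (P$_{t+1}$).

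**The exits.** By Equation 9, the marks other than the exits are inside throughout. The exits satisfy

$$y_1^t=\eta\,(6X+x(t)),\qquad y_k^t=G+\eta\,(x(t)-\theta_m).$$

We have $x(t)\ge0$ for $t\le2m$. Equation 6 gives $-5X\le x(2m+1)\le-3X$, and $x(t)\le-7X$ for $t\in\{2m+2,2m+3\}$. Hence the left exit is inside through time $2m+1$, and $y_1^{2m+2}\le-\eta$.

By Equation 8 and $\theta_m>0$, the right exit is inside at all times $t\le2m+3$, with one exception. If $b_m=1$, then $y_k^{2m}\ge G+\eta$. The remaining claims follow. □

## C PROOF OF LEMMA 4.5

*Proof.* Define the *mass* of a set as its number of points divided by $B$. Each anchor has mass $M^2$, the bridge has mass $MW$, and all hooks together have mass at most $3W^2$.

Suppose that local coordinates are $O(W)$. Then points in the same group are neighbors, and points in opposite outer groups are not. A bridge point with local coordinate $y$ is a neighbor of a left point with local coordinate $\rho$ exactly when $y\le\rho$. For a right point, the condition is $y\ge\rho$.

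Consider a point with local coordinate $z$ and a neighbor with local coordinate $z'$. After division by $u$, the neighbor's summand in Equation 1 is

- $z'-z+O(u^2W^3)$ if it belongs to the same group;
- $\pm M+O(W)$ if it belongs to the adjacent group on the right ($+$) or on the left ($-$).

The second estimate uses $f(\varepsilon)/u=M$ and $|f'|\le1$.

First take a point of an outer group whose neighbors in the bridge have mass $M\omega$. Let $\bar z_A$ be the mean local coordinate of its anchor. Its neighborhood has mass $M^2(1+O(W/M))$. Weighted by mass, the anchor contributes $M^2(\bar z_A-z+O(u^2W^3))$, the hooks contribute $O(W^3)$, and the bridge contributes $\pm M\omega(M+O(W))$. Since $W^2/M=W^{-2}$, its new local coordinate is

$$\bar z_A\pm\omega+O(W^{-2}), \tag{10}$$

with $+$ in the left group and $-$ in the right group.

Next take a bridge point with no neighbor in an anchor. Suppose that its other neighbors outside the bridge are whole hooks, with net pull $\phi$. Let $\bar z$ be the mean local coordinate of the bridge. The neighborhood has mass $MW(1+O(W/M))$. The bridge contributes $MW(\bar z-z+O(u^2W^3))$, and the hooks contribute $MW\phi+O(W^3)$. Its new local coordinate is

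$$\bar z+\phi+O(W^{-2}). \tag{11}$$

Both estimates need the bound $O(W)$ only for the point and its neighbors.

Suppose that all errors are at most $\eta/3$ at a time $t<\tau$. By the margins in Lemma 4.4, a hook point and a mark point are neighbors exactly when the hook holds the mark. No anchor point is a neighbor of a bridge point. Comparing Equations 10 and 11 with Equation 2, the largest error grows by at most $O(W^{-2})$.

After $O(m)$ iterations, the largest error is at most $\eta/4+O(m/W^2)$. This is at most $\eta/3$ for large $m$, because $W=\Theta(m^3)$. So the bound holds through time $\tau$.

At time $\tau$, the only contacts between the bridge and an anchor involve the leaving exit and the anchor on its side. The same estimates therefore apply once more to the other bridge points and to the opposite anchor. □

## D PROOF OF LEMMA 4.6

*Proof.* We treat $b_m=1$. The other case follows by reflection about $uG/2$, since the properties we use from Lemmas 4.4 and 4.5 are symmetric and both exits have weight 4. Put $\zeta=W/M=W^{-3}$. In this proof, locations are actual locations on the line.

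**Time $\tau+1$.** At time $\tau$, a point of the right exit is a neighbor of all of $A_+$, the whole bridge and some hooks. It has no neighbor in $A_-$. Its new location is therefore $f(\varepsilon)+O(\zeta)$.

We claim that this location is less than $\varepsilon$. For the sine, this follows from $\sin\varepsilon<\varepsilon$ when $m$ is large. For the identity, $u=\varepsilon/M$, and the new location is the mean of the neighbors:

$$\frac{M^2\big(\varepsilon+u(G+O(\eta))\big)+O(W^2)}{M^2+MW+O(W^2)}=\varepsilon+u\,(G-W+o(1))=\varepsilon-(2-o(1))\,u .$$

By Lemmas 4.4 and 4.5, every other bridge point now has location at least $2u\eta/3$ and at most $O(\zeta)$. It is therefore a neighbor of every point of the right exit. It has no neighbor in $A_-$, whose points are at locations at most $-\varepsilon+u\eta/3$. By Equation 10, the outer groups are still within $O(\zeta)$ of $\pm\varepsilon$.

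**Time $\tau+2$.** Take a bridge point outside the right exit. Let $\mu\ge0$ be the mass of its neighbors in $A_+$ at time $\tau+1$. Each of these neighbors, and each point of the right exit, contributes at least $\varepsilon/2$ to the sum in Equation 1. Indeed, $f(f(\varepsilon))\ge(5/6)^2\varepsilon$.

Weighted by mass, the rest of the bridge and the hooks contribute $O(MW\zeta+W^2)=O(W^2)$ in absolute value. So the point moves right by at least

$$\frac{(4M+\mu)\varepsilon/2-O(W^2)}{MW+\mu+O(W^2)}\ge\frac{(M+\mu/2)\,\varepsilon}{2MW+\mu}\ge\frac{\varepsilon}{2W}.$$

A point of an outer group moves by $O(\zeta)$. This is because its anchor is within $O(\zeta)$ of it, and its other neighbors make up an $O(\zeta)$ fraction of its neighborhood.

A point of the right exit moves left by at most $O(\zeta)$. All but an $O(\zeta)$ fraction of its neighbors belong to $A_+$, and these lie at most $O(\zeta)$ to its left. Finally, by convexity, no bridge point moves beyond $\varepsilon+O(\zeta)$.

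At time $\tau+2$, the left group is thus within $O(\zeta)$ of $-\varepsilon$. The bridge and the right group lie in

$$\big[\varepsilon/(2W),\ \varepsilon+O(\zeta)\big].$$

Since $\zeta=o(1/W)$, both sets have diameter less than $\varepsilon$, and the gap between them exceeds $\varepsilon$. Lemma 3.2 completes the proof. □

## E PROOF OF LEMMA 5.1

*Proof.* Let $\ell=|C_1|$, and count time from 0. Note that $\delta\le\varepsilon/8$. Consider the neighbor graph in which $C_1\cup\{p^*\}$ and $C_2\cup\{p^*\}$ are cliques and there are no other edges. With this graph held fixed, the symmetric configuration evolves as $z-d_t,\ z,\ z+d_t$, where

$$d_0=d,\qquad d_{t+1}=d_t-\frac{f(d_t)}{\ell+1}.$$

The sequence $d_t$ decreases to 0.

Compare the actual configuration with the symmetric one. While the actual neighbor graph is the graph above, the mean value theorem and $0\le f'\le1$ show that each new deviation is a convex combination of old deviations. All deviations therefore stay at most $\delta$. Since $d_t+2\delta\le\varepsilon$, no edge is lost. Also, points of the same $C_i$ have the same neighbors, so $f'\ge1/2$ implies that their distance is at least halved in each iteration.

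Let $t^*$ be the first time at which a point of $C_1$ is a neighbor of a point of $C_2$. It exists because $d_t\to0$. At that time, $d_{t^*}\le\varepsilon/2+\delta\le5\varepsilon/8$. Each iteration lowers $d_t$ by at most $\varepsilon/\ell$, so $t^*\ge\ell/8$. At time $t^*$, the point $p^*$ is still a neighbor of all of $C$, and

$$\operatorname{diam}C\le\varepsilon+4\delta\,2^{-\ell/8}\le\varepsilon+\tfrac\varepsilon2\,2^{-\ell/8}.$$

If the diameter is at most $\varepsilon$, Lemma 3.2 applies. Otherwise, one end of the interval spanned by $C$ is more than $\varepsilon/2$ away from $p^*$. Every new location is a convex combination that gives $p^*$ weight at least $1/(4\ell+2)$. That end therefore moves inward by at least $\varepsilon/(8\ell+4)$. For $\ell\ge100$, this brings the diameter below $\varepsilon$, and Lemma 3.2 applies at time $t^*+1$. □

## F PROOF OF THEOREM 5.2

*Proof.* The claims about size and computability follow as in Theorem 4.7. Measure the local coordinates of $p^*$ and $A'$ from $2\varepsilon$ and $3\varepsilon$, in units of $u$. Their ideal values are the constants $G-1$ and $G-2$.

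**The new points do not disturb the computation.** Suppose that $A_+$, $p^*$ and $A'$ have errors at most $1/3$, and that the right group has local coordinates $O(W)$. Then $p^*$ is a neighbor of all of $A_+\cup A'$. It has mass at most 1, so it changes Equation 10 by only $O(1/M)$. The same computation shows that each point of $A'$ moves to the mean local coordinate of $A'$, up to $O(W^{-2})$.

For the update of $p^*$, let $\Delta_q$ denote the signed error of $q$. By the mean value theorem, the summand of $q\in A_+\cup A'$, divided by $u$, is

$$\pm f(\varepsilon-u)/u+c_q(\Delta_q-\Delta_{p^*})\qquad\text{with }c_q\in[0,1].$$

The first terms cancel, except on a set of mass $O(W^2)$. Any neighboring hooks also have mass $O(W^2)$. Each such summand is $O(M)$, and the neighborhood has mass at least $2M^2$. So the new signed error of $p^*$ is a convex combination of the old signed errors on $A_+\cup\{p^*\}\cup A'$, up to $O(W^2/M)=O(W^{-2})$.

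Hence Lemma 4.5 holds for the extended dataset, and it also covers $p^*$ and $A'$ through time $\tau+1$.

**Output 1.** At time $\tau$, every point of the right group is a neighbor of the whole right exit, because all right reaches are at most $G$. By Equation 10, the right group has local coordinates at most $G-3$ at time $\tau+1$. By Appendix D, the bridge then lies to the left of $\varepsilon$.

The point $p^*$ still has local coordinate $G-1+o(1)$. Thus $\{p^*\}\cup A'$ is isolated and has diameter less than $\varepsilon$, so it is a cluster. The other points form two clusters as in Appendix D.

**Output 0.** Through time $\tau+2$, the new points have no neighbors in the bridge or the left group. They move the right group by only $O(M^{-2})$ per iteration. The reflected argument of Appendix D therefore applies. It shows that $A_+$ has no neighbor in the bridge at times $\tau$ and $\tau+1$. It also shows that at time $\tau+2$ the left group and the bridge form an isolated cluster, while the right group has local coordinates $O(W)$.

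Apply Equation 10 with $\omega=0$ to $A_+$ at times $\tau$ and $\tau+1$, and to the whole right group at time $\tau+2$. At time $\tau+3$, the right group, $p^*$ and $A'$ then have local coordinates $G+o(1)$, $G-1+o(1)$ and $G-2+o(1)$, respectively. Their union is isolated. By Lemma 5.1 with $d=\varepsilon-u$ and $\delta=u/2$, it is a single cluster. □
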